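# The Cost of Keeping a Decision Tree Consistent with a Sliding Window

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to learn from a changing data stream is to keep the model consistent with a window of the last $w$ examples. The CVFDT system aims to do this for decision trees while touching each example only twice, but it comes with no bound on its disagreement with a batch learner. We study what such a guarantee must cost. We assume binary attributes, two classes, and splits that must be within $\tau$ of the best information gain or Gini gain.

We first show that, while the window crosses a single abrupt change, the worst-case number of depth-$h$ trees needed to follow its distribution is $\tau^{-(1-2^{-h})}$, up to factors $2^{O(h)}$. We then derive two unconditional lower bounds. Both hold for $\tau=w^{-\kappa}$ with $0<\kappa\le1/2$, any $\eta>0$ and large $w$, on streams with one change, at most $w^\eta$ attributes and a logarithmic depth limit. A learner with a read-only window and $S\le w^{1-\eta}$ bits of RAM must read $w^{-\eta}\min(1/\tau,w/S)$ examples per arrival to keep its expected disagreement at most $1/20$. A learner with unlimited RAM that stores its trees explicitly, without shared nodes, and always stays within the tolerance must write $w^{-\eta}/\tau$ nodes per arrival. The exponent of $\tau$ is matched by periodic retraining in the first case and, for Gini gain, by a known dynamic algorithm in the second.

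**Keywords:** Data streams, concept drift, decision trees, sliding windows, lower bounds, time-space tradeoffs

## 1. Introduction

A system that learns from a changing stream needs a model that is current, cheap to update, and close to the one a conventional learner would build from the recent data. Retraining after every example gives up the second property. Retraining occasionally gives up the first. Much work on data streams is guided by the hope that incremental repair can deliver all three, because a small change in the data should call for only a small change in the model.

Hulten, Domingos and Spencer (2005) pursue this goal for decision trees, building on Domingos and Hulten (2000) and Hulten et al. (2001). For stationary streams they give the VFDT system, together with a bound on its expected disagreement with the batch tree. For changing streams they give CVFDT, which holds counts in RAM and a window of $w$ examples on disk. It reads an example once when it arrives and once when it expires, and it grows an alternate subtree wherever a split has become outdated. This saves a factor of about $w$ over retraining at every step. The authors offer no disagreement bound for CVFDT. They also leave open how it compares with BOAT (Gehrke et al., 1999), which maintains the batch tree exactly.

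More recently, Bressan, Damay and Sozio (2023) showed how to keep the Gini gain of every split within $\tau$ of the best. On $d$ binary attributes their algorithm takes amortized time $O(d\log^2w/\tau)$, with all the data in memory. Their lower bound on time is $\Omega(d)$. This leaves room for an algorithm as faithful as theirs and as fast as CVFDT, and they note that even the efficiency of exact maintenance is unclear. One might expect such an algorithm to exist at least on benign streams, where examples are independent and the concept changes only once.

In this paper we show that one change already forces the factor $1/\tau$, up to an arbitrarily small loss in the exponent, in the two storage models that these systems use. The reason is that greedy induction can act as a clock. As the window moves from the old concept to the new one, successive levels of the tree can be made to compute successive digits of the fraction of new examples in the window. Whenever a digit advances, everything beneath it has to be learned again.

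Section 2 fixes our terms. Sections 3 and 4 contain the first of our three main results: following one change to depth $h$ takes $\tau^{-(1-2^{-h})}$ trees in the worst case, up to factors $2^{O(h)}$. Section 5 contains the other two, which concern tolerances $\tau=w^{-\kappa}$ with $0<\kappa\le1/2$. One bounds the disk reads of a learner with limited RAM and a read-only window. The other bounds the writes of a learner that stores its trees explicitly. All three concern fidelity to the batch learner, and make no claim about error rate. Related work is covered in Section 6 and open problems in Section 7, and Section 8 concludes.

## 2. Trees and Windows

An example is a pair $(\mathbf x,y)\in\{\pm1\}^d\times\{\pm1\}$. We identify a node $v$ with the set of vectors $\mathbf x$ that reach it. Let $\phi(\mu)$ be the impurity of a node with class mean $\mu$. It is either the entropy in bits of the probability $(1+\mu)/2$, or the Gini index $(1-\mu^2)/2$. Our theorems hold for both choices. Under a distribution $D$, the gain of attribute $A$ at $v$ is

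$$G(A)=\phi(E[y\mid v])-\sum_{s=\pm1}D(A=s\mid v)\,\phi(E[y\mid v,A=s]).$$

It depends only on the *table* of $A$ at $v$, that is, on the joint law of $(A,y)$ given $v$. We say that $A$ *leads by* $\rho$ if its gain is at least $\rho$ and exceeds every other gain by at least $\rho$.

We will use two estimates. Both impurities are even functions with $-\phi''\ge1$ on $(-1,1)$ and $-\phi''\le2$ on $[-1/2,1/2]$. Call $A$ *balanced* at $v$ if $E[A\mid v]=0$, and call $r=E[yA\mid v]$ its *correlation*. The gain of a balanced attribute is $\phi(\mu)-(\phi(\mu+r)+\phi(\mu-r))/2$. This is even in $r$, vanishes at $r=0$, and has derivative at least $r$ for $r\ge0$. Hence balanced attributes with correlations $|r|\ge|r'|$ satisfy

$$G(A)\ge r^2/2,\qquad G(A)-G(A')\ge(r^2-r'^2)/2.\tag{1}$$

Next, let $A$ be any attribute whose two branches have class means in $[-1/2,1/2]$. By Taylor's theorem, its gain is at most the variance of these means. If both are within $\varepsilon$ of some common number, then

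$$G(A)\le\varepsilon^2.\tag{2}$$

**Definition 1** *Fix a depth limit $H$. A tree of depth at most $H$ is $\tau$-greedy for $D$ if the following hold at every node $v$ with $D(v)>0$:*

1. *If $v$ is internal, its test has gain within $\tau$ of the largest.*
2. *If $v$ is a leaf of depth less than $H$, no attribute has gain above $\tau$.*
3. *If $v$ is a leaf with label $\hat y$, then $\hat y\,E[y\mid v]\ge-\tau$.*

Here $\tau$ plays the part of VFDT's tie threshold. The definition lets the learner resolve near-ties however it likes, and prune early where gains are small. A tree is $\tau$-greedy for a set of examples if it is $\tau$-greedy for their empirical distribution.

**Definition 2** *A single-shift stream consists of $w$ examples drawn from $P$ followed by $w$ examples drawn from $Q$, all independent. For $0\le t\le w$, the window $W_t$ consists of examples $t+1,\dots,t+w$. The shift is pure if $P$ and $Q$ give $\mathbf x$ the same distribution.*

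Let $D_\lambda=(1-\lambda)P+\lambda Q$. The empirical distribution of $W_t$ has expectation $D_{t/w}$. All our lower bounds use pure shifts. For these, following Hulten et al. (2005), the *extensional disagreement* $\Delta_e(g,g')$ of two classifiers is the probability that $g(\mathbf x)\ne g'(\mathbf x)$.

## 3. How Often the Tree Can Change

Consider first the choice of the root as $\lambda$ goes from 0 to 1. Gains can move by $\tau$ when $\lambda$ moves by about $\tau$, which suggests $1/\tau$ changes. However, one attribute can overtake another quickly only if its gain has a much larger slope, and slopes cannot keep increasing for long. The following standard argument (see Section 6.2) makes this precise.

**Lemma 1** *Let finitely many smooth functions $g_A$ satisfy $|g_A'|,|g_A''|\le R$ on an interval of length $\ell\le1$. The interval can be cut into at most $2\lceil\sqrt{3R\ell/\tau}\,\rceil$ pieces, on each of which one function stays within $\tau$ of $\max_Ag_A$.*

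**Proof.** Let $s_0$ be the left endpoint, and add $R(s-s_0)^2/2$ to every function. Their differences are unchanged, and they become convex with slopes in $[-R,2R]$. The same is then true of their maximum $\Gamma$.

Let $n=\lceil\sqrt{3R\ell/\tau}\,\rceil$. Cut the interval into $n$ equal parts, and cut again where the slope of $\Gamma$ crosses $-R+3Ri/n$, for $0<i<n$. In each piece, take a function that attains $\Gamma$ at an interior point. Its tangent there lies below it and supports $\Gamma$. On the piece, $\Gamma$ exceeds this tangent by at most $(3R/n)(\ell/n)\le\tau$. ∎

A root can therefore be kept for a time of about $\sqrt\tau$. A child that exists for time $\ell$ can keep each of its tests for about $\sqrt{\ell\tau}$. Repeating this down the tree leads to the exponent

$$\alpha_h=1-2^{-h}.$$

**Theorem 1** *There is an absolute constant $C$ such that, for all $d$, $P$, $Q$, $h\ge1$ and $0<\tau<1$, the range $0\le\lambda\le1$ can be covered by at most $C^h\tau^{-\alpha_h}$ intervals, on each of which a single tree is $\tau$-greedy for every $D_\lambda$ with depth limit $h$.*

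**Proof.** The endpoints cost two intervals, so assume $0<\lambda<1$ and put $s=\ln(\lambda/(1-\lambda))$. Implied constants in this proof are absolute.

*Smoothness.* Let $v$ be a node with $P(v),Q(v)>0$. Then $D_\lambda(\cdot\mid v)$ is a mixture of $P(\cdot\mid v)$ and $Q(\cdot\mid v)$. Its weight $\lambda_v$ has log-odds $s-s_v$, where $s_v=\ln(P(v)/Q(v))$. Let $k=\lambda_v(1-\lambda_v)$, so that $k\le e^{-|s-s_v|}$.

The conditional probability $p$ of any event is affine in $\lambda_v$, and its slope satisfies $|p'|\le1$ and $p\ge|p'|k$. Information gain is a fixed linear combination of terms $p\ln p$. Their first derivatives are at most $1+\ln(1/k)$ in absolute value, and their second derivatives are $p'^2/p\le1/k$. Gini gain is a fixed linear combination of terms $pq/(p+q)$, where $p$ and $q$ are two such probabilities. Their first derivatives are at most 2 in absolute value, and their second derivatives have absolute value $2(p'q-q'p)^2/(p+q)^3\le2/k$.

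We have $d\lambda_v/ds=k$ and $|d^2\lambda_v/ds^2|\le k$. By the chain rule, each gain $g_A$, viewed as a function of $s$, satisfies

$$|g_A'(s)|,\ |g_A''(s)|=O(e^{-|s-s_v|/2}).\tag{3}$$

If only one of $P(v),Q(v)$ is positive, the gains are constant and Equation 3 holds with $s_v=0$. If both are zero, the node is unconstrained.

*Short intervals.* Let $N_h(\ell)$ be the worst-case number of pieces needed for a subtree of depth $h$, rooted at any node, over an interval of $s$ of length at most $\ell$. The sign of the class mean at a leaf changes at most once, so $N_0\le2$. Suppose an interval is cut into pieces of lengths $\ell_i$, each with a fixed root test. Overlaying the cuts for the two children in each piece gives at most $2\sum_iN_{h-1}(\ell_i)$ pieces.

We claim that $N_h(\ell)\le C_1^{h+1}(1+(\ell/\tau)^{\alpha_h})$ for $\ell\le1$ and a suitable constant $C_1$. Write $\alpha=\alpha_{h-1}$. Lemma 1 gives $n=O(1+\sqrt{\ell/\tau})$ pieces, and concavity gives

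$$\sum_i\big(1+(\ell_i/\tau)^\alpha\big)\le n+n^{1-\alpha}(\ell/\tau)^\alpha=O\big(1+(\ell/\tau)^{(1+\alpha)/2}\big).\tag{4}$$

Since $(1+\alpha)/2=\alpha_h$, the claim follows by induction.

*The whole line.* By Equation 3, there is an integer $i_0=O(\ln(2/\tau))$ such that each gain varies by at most $\tau/2$ on each of the two half-lines $|s-s_v|\ge i_0$. One test serves each half-line.

Cut the rest into unit intervals. By Lemma 1, an interval at distance $i$ from $s_v$ needs $n_i=O(1+e^{-i/4}\tau^{-1/2})$ pieces. Thus $\sum_in_i=O(\tau^{-1/2})$. Using $1-\alpha=2^{1-h}$ and $\ln(1/\tau)\le2^h\tau^{-2^{-h}}$, we also get

$$\sum_in_i^{1-\alpha}=O\big(i_0+2^h\tau^{-2^{-h}}\big)=O\big(2^h\tau^{-2^{-h}}\big).$$

Apply the claim to each piece, and the first inequality of Equation 4 to each unit interval. Since $\alpha+2^{-h}=\alpha_h$, this yields

$$N_h(\infty)\le4N_{h-1}(\infty)+O\big((2C_1)^h\tau^{-\alpha_h}\big).$$

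The theorem follows by induction on $h$. ∎

## 4. A Tree That Tells Time

Theorem 1 allows every level to subdivide the lifetime of its parent as finely as Lemma 1 permits. We now build a pair $P,Q$ in which all levels do so at once.

### 4.1 The Construction

Let $\theta=\lambda-1/2$. Choose positive integers $B_1,\dots,B_h$, and put $\ell_0=1$, $\ell_j=\ell_{j-1}/B_j$ and $K=B_1\cdots B_h$. Let $U_j$ be the set of midpoints of the $B_j$ equal parts of $[-1/2,1/2]$. For $\mathbf u\in U_1\times\dots\times U_h$, let

$$\theta_j(\mathbf u)=\sum_{i\le j}\ell_{i-1}u_i.$$

The intervals of length $\ell_j$ centered at these points partition $[-1/2,1/2]$, and each partition refines the one before. We say that $\theta$ is *central with digits* $\mathbf u$ if

$$|\theta-\theta_j(\mathbf u)|\le\Big(\frac12-\frac1{4h}\Big)\ell_j\qquad\text{for }j=1,\dots,h.$$

Each level excludes a set of measure $1/(2h)$, so the central points have measure at least $1/2$. The set $\mathcal U$ of their digit vectors therefore has at least $K/2$ elements.

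The attributes come in $h$ independent *blocks*. Block $j$ has a hidden pair $(e_j,\sigma_j)$, uniform on $\{0,1,2\}\times\{\pm1\}$, and one attribute $x_{j,u}$ for each $u\in U_j$. Given the hidden pair, these attributes are independent with means $\sigma_ju^{e_j}$, where $0^0=1$. Each attribute is a uniform sign, and for $u\ne u'$,

$$0<E[x_{j,u}x_{j,u'}]=\frac{1+uu'+(uu')^2}{3}\le\frac7{16}.\tag{5}$$

Let $Z_{j,e}$ equal $3\sigma_j$ if $e_j=e$, and 0 otherwise. Then

$$E[Z_{j,e}]=0,\qquad E[Z_{j,e}\,x_{j,u}]=u^e,\qquad E[Z_{j,e}\mid x_{j,u}=s]=su^e.\tag{6}$$

Testing $x_{j,u}$ thus has the effect of evaluating a quadratic polynomial at $u$. The polynomials we need are

$$\pi_j(u_1,\dots,u_j;\theta)=2+2u_j\big(\theta-\theta_{j-1}(\mathbf u)\big)-\ell_{j-1}u_j^2.$$

Define the random variable $F_j(\theta)$ by replacing each monomial $u_1^{k_1}\cdots u_j^{k_j}$ of $\pi_j$ with $Z_{1,k_1}\cdots Z_{j,k_j}$. Zero exponents are included, so every product has exactly one factor from each of the first $j$ blocks. At most one product is nonzero at any outcome, and no coefficient exceeds 2 in absolute value. Hence $|F_j|\le2\cdot3^j$.

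Choose $0<c_h\le3^{-h}/24$ and let $c_j=20^{j-h}c_h$. Given all hidden and visible variables, the class has mean

$$M_\theta=\sum_{j=1}^hc_jF_j(\theta),$$

which is at most $1/8$ in absolute value. Let $P$ and $Q$ be the laws of $(\mathbf x,y)$ for $\theta=-1/2$ and $\theta=1/2$. The shift is pure. Because $M_\theta$ is affine in $\theta$, the mixture $D_\lambda$ is the law for $\theta=\lambda-1/2$. We call this construction the *clock*.

### 4.2 The Trees It Produces

**Lemma 2** *Let $\theta$ be central with digits $\mathbf u$, and let $v$ be a node obtained by fixing the values of $x_{1,u_1},\dots,x_{j,u_j}$, where $0\le j\le h$.*

*(a) For every attribute $A$ in the first $j$ blocks, $|E[M_\theta\mid v,A]|\le10c_j$.*

*(b) If $j<h$, then $x_{j+1,u_{j+1}}$ leads at $v$ by*

$$\rho=\frac{c_1^2}{2h}\min_i\frac{\ell_i}{B_i}.$$

**Proof.** Since $|\theta-\theta_{i-1}(\mathbf u)|\le1/2$, we have $5/4\le\pi_i(u_1,\dots,u_{i-1},u;\theta)\le5/2$ for all $u\in U_i$. The blocks remain independent given $v$.

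(a) Let $A$ belong to block $k\le j$, and condition on $v$ and on all of block $k$. For $i>j$, the term $F_i$ has conditional mean zero, because of its factors from block $j+1$. For $i<k$, its conditional mean is $\pm\pi_i$ by Equation 6.

For $k\le i\le j$, its conditional mean is $\pm3$ times the coefficient of $u_k^{e_k}$ in $\pi_i$, with the other variables evaluated at $\mathbf u$. If $k=i$, that coefficient is $2$, $2(\theta-\theta_{i-1})$ or $-\ell_{i-1}$. If $k<i$, it is $\pi_i+2\ell_{k-1}u_iu_k$, $-2\ell_{k-1}u_i$ or $0$. All of these are at most 3 in absolute value. The total is therefore at most $9(c_1+\dots+c_j)\le10c_j$.

(b) Put $i=j+1$. By (a) and Equation 2, attributes in earlier blocks have gain at most $c_i^2/4$. Attributes in later blocks are balanced and have correlation zero: the terms before $F_i$ are independent of them, and all other terms have a mean-zero factor from block $i$.

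An attribute $x_{i,u}$ is balanced, and only $F_i$ contributes to its correlation. By Equation 6, this correlation has absolute value

$$c_i\,\pi_i(u_1,\dots,u_j,u;\theta)=c_i\big(2+\ell_j u_*^2-\ell_j(u-u_*)^2\big),\qquad u_*=\frac{\theta-\theta_j(\mathbf u)}{\ell_j}.$$

By Equation 1 its gain is at least $3c_i^2/4$. This exceeds every gain in the other blocks by at least $c_i^2/2\ge\rho$.

Centrality gives $|u_i-u_*|\le(\frac12-\frac1{4h})/B_i$, so every other $u\in U_i$ has $|u-u_*|\ge(\frac12+\frac1{4h})/B_i$. The value of $\pi_i$ at $u_i$ therefore exceeds its value at $u$ by at least $\ell_j/(2hB_i^2)=\ell_i/(2hB_i)$. Both values exceed 1, so by Equation 1 the gains differ by at least $c_i^2\ell_i/(2hB_i)\ge\rho$. ∎

We can now show that Theorem 1 is tight, even for a learner that only has to imitate the tree's predictions and may use any classifier to do so.

**Theorem 2** *There is an absolute constant $c>0$ such that, for all $h\ge1$ and $0<\tau<1$, some pure shift $P,Q$ has the following property. Suppose a set of classifiers contains, for every $\lambda$, one whose extensional disagreement with some $\tau$-greedy tree for $D_\lambda$ with depth limit $h$ is at most $1/8$. Then the set has at least $c^h\tau^{-\alpha_h}$ members.*

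**Proof.** Take $c_h=3^{-h}/24$ and $\Lambda=c_1^2/(4h\tau)$, so that $\Lambda\ge2^{-O(h)}/\tau$. If $\Lambda<1$, the claimed bound is at most 1 for a suitable $c$, and there is nothing to prove.

Otherwise let $B_j=\lfloor\Lambda^{2^{-j}}\rfloor$. Then $B_j/\ell_j=B_1\cdots B_{j-1}B_j^2\le\Lambda$ for all $j$, and so $\rho\ge2\tau$. Also $K\ge2^{-h}\Lambda^{\alpha_h}$.

Let $\theta$ be central with digits $\mathbf u$. By Lemma 2, every $\tau$-greedy tree tests $x_{1,u_1},\dots,x_{h,u_h}$ on every path. At the leaf where these take values $s_1,\dots,s_h$, the class mean is $\sum_jc_js_1\cdots s_j\pi_j$. The last term outweighs all the others by at least $(5/4-5/38)c_h>\tau$. The tree therefore computes $\prod_jx_{j,u_j}$.

By Equation 5, the products for two different digit vectors disagree with probability at least $9/32>1/4$. No classifier is within $1/8$ of both, so at least $|\mathcal U|\ge K/2$ classifiers are needed. ∎

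The first three exponents are $1/2$, $3/4$ and $7/8$. At depth $\lceil\log_2\log_2(1/\tau)\rceil$, the number of trees is already $1/\tau$ up to a power of $\log(1/\tau)$.

## 5. The Cost of Keeping Up

Theorem 2 does not yet imply a high cost per example. Its trees are small enough to cache, and it uses about $\tau^{-1/2}$ attributes. In this section we use a clock with few attributes and attach to it a large tree whose bottom level depends on all the digits.

Throughout, $0<\kappa\le1/2$ and $\eta>0$ are fixed, $0\le\tau\le w^{-\kappa}$, and $w$ is large. Implied constants may depend on $\kappa$ and $\eta$.

### 5.1 From Distributions to Streams

Fix $h\ge2$ with $4\kappa/(h+1)\le\eta$, and let $B=\lfloor w^{\kappa/(h+1)}\rfloor$. Thus $B^4\le w^\eta$ and $B^{h+1}=\Theta(w^\kappa)$. Take a clock with $B_1=\dots=B_{h-1}=B$ and $B_h=1$, so that $K=B^{h-1}$. Write $z_0$ for the only attribute of block $h$.

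Add uniform *address* attributes $\mathbf z=(z_1,\dots,z_m)$ and a pair of uniform signs $(p_0,p_1)$. The clock, the address bits and the pair are mutually independent. The depth limit is $H=h+m+1$. Put

$$L=2^m,\qquad n_0=w2^{-h-m},\qquad\zeta=z_0z_1\cdots z_m.$$

We will always have $m=\Theta(\log w)$, so $d=\Theta(B)\le w^\eta$.

To attach separate information to each digit vector, we use the noise in the clock attributes. Let

$$\xi_{j,u}=\frac{x_{j,u}-\sigma_ju^{e_j}}{1-(1+u^2+u^4)/3},\qquad\xi_{\mathbf u}=\prod_{j<h}\xi_{j,u_j}.$$

The denominator is the variance of the numerator, and is at least $9/16$. The numerator is at most $3/2$ in absolute value. Thus $\xi_{j,u}$ has mean zero, $|\xi_{j,u}|\le3$ and $E[\xi_{j,u}^2]\le2$. Conditional independence within blocks shows that the $\xi_{\mathbf u}$ are orthogonal, and that

$$E[\xi_{\mathbf u'}\mid x_{1,u_1},\dots,x_{h-1,u_{h-1}}]=\begin{cases}\chi_{\mathbf u}&\text{if }\mathbf u'=\mathbf u,\\0&\text{otherwise,}\end{cases}\qquad\text{where }\chi_{\mathbf u}=\prod_{j<h}x_{j,u_j}.\tag{7}$$

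Let $b=1/16$, $a=b/(2m+2)$ and $c_h=a/20$. For large $w$ this respects the bound $c_h\le3^{-h}/24$. Given an array of signs $f(\mathbf u,\mathbf z)$, let the class have conditional mean

$$M_\theta+a\sum_{k=1}^mz_0z_1\cdots z_k+b\,\zeta(p_0+p_1)+\beta\,\zeta(p_0-p_1)\sum_{\mathbf u}f(\mathbf u,\mathbf z)\,\xi_{\mathbf u}.\tag{8}$$

Define $P_f$ and $Q_f$ by taking $\theta=-1/2$ and $\theta=1/2$ and clipping this mean to $[-1/2,1/2]$. The distribution of $\mathbf x$ depends on neither $\theta$ nor $f$. We use two settings of the remaining parameters.

- **Setting I.** Choose $m$ so that $B^{h+1}\le n_0<2B^{h+1}$. Let $p_0$ and $p_1$ be independent, and let $\beta=1/(32\cdot3^h\sqrt{Kd})=\Theta(B^{-h/2})$.
- **Setting II.** Choose $m$ so that $B\le n_0<2B$. Let $p_1=-p_0$ with probability $1/n_0$, independently of $p_0$, and let $p_1=p_0$ otherwise. Let $\beta=0$.

Each of the first three terms of Equation 8 is at most $1/8$ in absolute value. Call $f$ *good* if the same is true of the fourth at every outcome. For good $f$ nothing is clipped, so Equation 8 describes every mixture $D_\lambda$.

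In Setting II every $f$ is good. In Setting I a uniformly random $f$ is good with probability $1-o(1)$. Indeed, there are at most $6^h2^d$ outcomes of the hidden and visible variables. At each, Hoeffding's inequality shows that the sum over $\mathbf u$ exceeds $2\cdot3^h\sqrt{Kd}$ in absolute value with probability at most $2e^{-2d}$.

For each $\mathbf u\in\mathcal U$, fix a central $\theta$ with digits $\mathbf u$, and let $t_{\mathbf u}=\lfloor w(\theta+1/2)\rfloor$ be its *check time*. The *skeleton* of $\mathbf u$ is the complete tree that tests $x_{1,u_1},\dots,x_{h,u_h},z_1,\dots,z_m$ in this order. Its nodes of depth $h+m$ are its *bottom nodes*. Define the classifier

$$T_{\mathbf u,f}(\mathbf x)=\begin{cases}\zeta p_0&\text{if }f(\mathbf u,\mathbf z)\chi_{\mathbf u}=1,\\\zeta p_1&\text{otherwise.}\end{cases}$$

**Lemma 3** *In either setting, the following holds with probability $1-o(1)$, uniformly over good $f$. For every $\mathbf u\in\mathcal U$, every $\tau$-greedy tree for $W_{t_{\mathbf u}}$ begins with the skeleton of $\mathbf u$ and tests $p_0$ or $p_1$ at each bottom node. In Setting I, it computes $T_{\mathbf u,f}$.*

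**Proof.** We first compute the gains at the skeleton's nodes under the mixture for the chosen $\theta$. We then pass to the window.

*Depth less than $h$.* The last three terms of Equation 8 have mean zero given the node and any one attribute. If that attribute is not $z_0$, this follows from their factor $z_0$. If it is $z_0$, it follows from the factor $z_1$ or $p_0\pm p_1$. Lemma 2 therefore applies, and the skeleton's test leads by $\rho=\Omega(B^{-h}/\log^2w)$.

*Depth $h+k-1$, for $1\le k\le m$.* The attribute $z_k$ is balanced with correlation $\pm a$, so its gain is at least $a^2/2$. The other address bits have gain zero. For a clock attribute, the last three terms add the same constant to both branches. Its gain is thus at most $(10c_h)^2=a^2/4$, by Lemma 2(a) and Equation 2. By Equation 7, the correlations of $p_0$ and $p_1$ are at most $\beta$ in absolute value, so their gains are at most $\beta^2\le a^2/4$. Hence $z_k$ leads by $a^2/4$.

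*Bottom nodes.* The class mean is at most $(m+1)a=b/2$ in absolute value. Attributes other than $p_0$ and $p_1$ again have gain at most $a^2/4=o(1)$. In Setting II, both $p_0$ and $p_1$ have correlation $2b\zeta(1-1/n_0)$, and hence gain $\Omega(1)$.

In Setting I, Equation 7 shows that their correlations are $\zeta(b+\beta f\chi_{\mathbf u})$ and $\zeta(b-\beta f\chi_{\mathbf u})$, where $f=f(\mathbf u,\mathbf z)$. By Equation 1, the one used by $T_{\mathbf u,f}$ leads by $2b\beta$. On each of its branches, the class mean has the sign of $T_{\mathbf u,f}$ and absolute value at least $b/2$.

*Sampling.* A skeleton node of depth $k$ has probability $2^{-k}$. Over all skeletons, nodes and attributes there are at most $w^4$ table entries. Bernstein's inequality and a union bound show that, with probability $1-o(1)$, every node of depth $k$ holds $(1+o(1))w2^{-k}$ examples at its check time, and its empirical tables are within

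$$\varepsilon_k=O\Big(\sqrt{2^k\ln w/w}\Big)$$

of the tables computed above. This bound absorbs the error of at most $1/w$ from rounding the check time.

An attribute already tested on the path has gain zero in both the mixture and the window. For any other attribute, all table entries are at least $(9/32)(1/4)$, by Equation 5 and the bound $1/2$ on the class mean. Gains and branch means are Lipschitz near such tables, so they change by $O(\varepsilon_k)$.

It remains to compare the leads with $\tau+\varepsilon_k$. For $k<h$, we have $\rho=\Omega(Bw^{-\kappa}/\log^2w)$, while $\tau+\varepsilon_k=O(w^{-\kappa}\sqrt{\ln w})$. For larger $k$, we have $\tau+\varepsilon_k=O(\sqrt{\ln w/n_0})$. This is $o(a^2)$ in both settings, and $o(\beta)$ in Setting I. All the choices identified above are therefore forced by Definition 1. ∎

In Setting I, every split wins by more than the Hoeffding radius computed from the window's examples at its node, at confidence $1-1/w$. The difficulty we are about to exhibit thus involves only statistically clear decisions.

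### 5.2 Learners with Limited RAM

A *disk-based learner* keeps the window on a read-only disk, and carries $S\ge1$ bits of state from one time step to the next. It may read examples in the window in any order. Every access to an example counts as a *read*, including the first. Within a step it has unlimited computation and scratch space, and it knows the time and a random seed for free. Its state at time $t$, together with the time and the seed, determines a classifier $g_t$, which need not be a tree.

CVFDT is such a learner, with two reads per example. It also stores a tag with each example, recording which nodes existed when the example arrived, but a creation time kept in RAM for each node serves the same purpose.

We say that a learner *tracks the window* if, on every pure single-shift stream and for every $0\le t\le w$,

$$E\Big[\min_T\Delta_e(g_t,T)\Big]\le\frac1{20},$$

where $T$ ranges over the $\tau$-greedy trees for $W_t$. This is a weak sliding-window analogue of the guarantee given for VFDT.

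**Theorem 3** *Fix $0<\kappa\le1/2$ and $\eta>0$. For all large $w$ there are $d\le w^\eta$ and a depth limit $H$, with $2^H=\Theta(w^{1-\kappa})$, such that the following holds. If a disk-based learner with $S\le w^{1-\eta}$ tracks the window with $\tau\le w^{-\kappa}$, then on some pure single-shift stream its expected number of reads per arriving example is at least*

$$w^{-\eta}\min(w^\kappa,\ w/S).$$

**Proof.** Use Setting I with $f$ uniformly random. The plan is to show that the learner's classifiers reveal most of $f$, and that a short stretch of computation can reveal only $O(S)$ of its entries.

*Decoding.* Fix $\mathbf u$ and $\mathbf z$. On the examples with address $\mathbf z$, the two values of $f(\mathbf u,\mathbf z)$ give two versions of $T_{\mathbf u,f}$, which disagree with probability $1/2$. Guess the value whose version is closer to $g_{t_{\mathbf u}}$, breaking ties in a fixed way.

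A wrong guess implies disagreement at least $1/4$ on that address. The fraction of wrong guesses in row $\mathbf u$ is therefore at most $4\Delta_e(g_{t_{\mathbf u}},T_{\mathbf u,f})$. By Lemma 3, its expectation is at most $1/5+o(1)$.

Let $J$ be a group of $k=\lceil200(S+2)/L\rceil$ digit vectors that are consecutive in order of check time. Their rows contain $N=kL$ entries. Call a guess of these entries *successful* if at most $2N/5$ are wrong. By Markov's inequality, the learner's guess is successful with probability at least $1/2-o(1)$.

*A procedure with no initial information.* Let

$$q=\Big\lfloor\frac{L}{300\cdot2^h\beta^2}\Big\rfloor=\Theta(w/B).$$

Consider any deterministic procedure that adaptively reads at most $q$ examples of the stream and then guesses the rows in $J$. We claim that it succeeds with probability at most $e^{-N/200}$.

Let $f'$ be $f$ with these rows set to zero, and define $P_{f'}$ and $Q_{f'}$ by Equation 8, again with clipping. If the stream is generated from $f'$, the guess is independent of the rows. By Hoeffding's inequality, it then succeeds with probability at most $e^{-N/50}$.

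The chi-square divergence between signs with means $\mu$ and $\mu'$ is $(\mu-\mu')^2/(1-\mu'^2)$. Clipping does not increase $|\mu-\mu'|$, and hiding variables does not increase the divergence. Orthogonality of the $\xi_{\mathbf u}$ therefore gives, for every $f$,

$$\chi^2(P_f\,\|\,P_{f'})\le\frac43\,\beta^2\,E[(p_0-p_1)^2]\sum_{\mathbf u\in J}E[\xi_{\mathbf u}^2]\le3\cdot2^h\beta^2k.$$

The same bound holds for $Q_f$ and $Q_{f'}$.

For fixed $f$, each newly read example is independent of those read before. Under $f'$, it therefore multiplies the second moment of the transcript's likelihood ratio by at most $1+3\cdot2^h\beta^2k$. That second moment is thus at most $\exp(3\cdot2^h\beta^2kq)\le e^{N/100}$. The Cauchy–Schwarz inequality, applied jointly to $f$ and the transcript, bounds the true success probability by $(e^{N/100}e^{-N/50})^{1/2}=e^{-N/200}$. This proves the claim.

*Accounting for the state.* Let $R_J$ be the number of reads the learner makes after the first check time of $J$, up to and including the last. Fix the seed. Each of the $2^S$ possible states at the first check time defines a procedure of the kind just considered: run the learner from that state, and give an arbitrary guess if it tries to exceed $q$ reads.

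If the learner succeeds with $R_J\le q$, then one of these procedures succeeds. This has probability at most $2^Se^{-N/200}\le e^{-2}$. Averaging over the seed gives

$$\Pr(R_J>q)\ge\tfrac12-e^{-2}-o(1)\ge\tfrac13.$$

*Summing over groups.* We have $K=\Theta(w^\kappa/B^2)$ and $KL=\Theta(w/B^2)$. Since $S\le w/B^4$, it follows that $k\le|\mathcal U|$. The check times therefore contain

$$\lfloor|\mathcal U|/k\rfloor=\Omega\big(\min(K,KL/S)\big)=\Omega\big(B^{-2}\min(w^\kappa,w/S)\big)$$

disjoint groups, each costing at least $q/3$ reads in expectation. Dividing by the $2w$ arrivals leaves $\Omega(B^{-3}\min(w^\kappa,w/S))$ reads per arrival. Since $B^4\le w^\eta$, this exceeds the stated bound for large $w$. Some fixed $f$ attains at least the average. ∎

For $\eta<\kappa$, a learner that tracks the window at CVFDT's rate of two reads per example must therefore have $\Omega(w^{1-\eta})$ bits of RAM. The sufficient statistics of a complete tree occupy only $O(w^{1-\kappa+\eta}\log w)$ bits. With that much RAM, the theorem requires $w^{\kappa-O(\eta)}$ reads per example. For $\tau=w^{-\kappa}$, periodic retraining matches this up to a factor $w^{O(\eta)}$, as the next result shows.

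**Proposition 1** *Let $0<\tau<1$ and suppose that $2^H\log(2d)=o(w)$. For large $w$, a learner that periodically retrains from scratch tracks the window using $O(2^Hd\log w)$ bits of RAM and $O(H\log(2/\tau)/\tau)$ reads per example.*

**Proof.** Let $\nu=c\tau/\log(2/\tau)$ for a small absolute constant $c$. Every $\lceil\nu w/80\rceil$ steps, build an exactly greedy tree of depth $H$, using one scan of the window per level. This uses the stated resources.

At a later time, call a node *stale* if the number of examples that have entered or left it since the last rebuild exceeds $\nu$ times its current size. At a nonempty node that is not stale, table entries have moved by $O(\nu)$. Gains and class means have therefore moved by $O(\nu\log(1/\nu))\le\tau/2$. Replacing the subtrees at the topmost stale nodes by greedy ones thus gives a $\tau$-greedy tree.

These nodes are disjoint, and at most $\nu w/40$ examples have entered or left the window. Hence the nodes contain at most $w/40$ of the current examples. Their union is one of at most $(2d)^{2^H}$ sets. Because the shift is pure, the vectors $\mathbf x$ are identically distributed. By Hoeffding's inequality, the expected largest difference between the empirical and true probabilities of these sets is $O(\sqrt{2^H\log(2d)/w})=o(1)$. The expected disagreement is at most $1/40+o(1)$. ∎

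### 5.3 Learners with Unlimited RAM

With enough RAM, a learner could hold the whole window and keep every subtree it has ever built. We now show that the factor $1/\tau$ remains if the tree itself has to be stored.

An *explicit learner* stores nodes as records, each containing either a label or a test with pointers to its children. The records form a forest, which is initially empty. One of its trees is designated as the current model, and the others may be alternates or cached subtrees. A *write* creates or modifies one record. All other storage and computation are free. In particular, moving a subtree of any size takes only a constant number of writes.

**Theorem 4** *Fix $0<\kappa\le1/2$ and $\eta>0$. For all large $w$ there are a depth limit $H\le\log_2w$ and a pure single-shift stream with $d\le w^\eta$ for which the following holds with probability $1-o(1)$. Any explicit learner whose current tree is $\tau$-greedy for $W_t$ at every $t$, with $\tau\le w^{-\kappa}$, averages at least $w^{\kappa-\eta}$ writes per arriving example. This is so even if it knows the whole stream in advance.*

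**Proof.** Use Setting II. Call an example *marked* if $p_0\ne p_1$, and call $\zeta p_0y$ its *vote*. On a marked example, the term $b\zeta(p_0+p_1)$ vanishes. Its vote is therefore a uniform sign, independent of its clock and address attributes.

*One marked example decides a test.* Work on the sampling event in the proof of Lemma 3. Consider a bottom node that holds exactly one marked example at its check time. The attributes $p_0$ and $p_1$ divide the unmarked examples in the same way, into a side with $\zeta p_0=\zeta p_1=1$ and a side with $\zeta p_0=\zeta p_1=-1$. Each side has $\Theta(B)$ examples. Their class means lie in $[-1/4,1/4]$, and the first exceeds the second by $4b+o(1)=1/4+o(1)$.

Weight the impurity of a side by its number of examples. Adding an example of class $y$ to a side with mean $\mu$ increases this quantity by $\psi(y\mu)+o(1)$, where

$$\psi(\mu)=\phi(\mu)+(1-\mu)\phi'(\mu).$$

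On $[-1/2,1/2]$ we have $\psi'(\mu)=(1-\mu)\phi''(\mu)\le-1/2$. It is therefore better, by at least $1/8-o(1)$, to put the marked example on the side whose sign is $y$. The attribute $p_0$ does this if the vote is $1$, and $p_1$ does it otherwise. The two gains differ by $\Omega(1/B)>\tau$, so the vote determines the test.

*The trees contain many different subtrees.* Choose the least $r$ with $2^r\ge C_2\ln w$, for a large absolute constant $C_2$. Call the last $r$ address bits the *suffix*, and the others the *prefix*. For $\mathbf u\in\mathcal U$ and a prefix, take the current tree at time $t_{\mathbf u}$, set all its clock tests to $+1$, and follow the prefix. We call the subtree reached a *patch*. There are $|\mathcal U|L2^{-r}$ patches, each of height $r+1$ and with one bottom node for each suffix. We claim that, with probability $1-o(1)$, the votes force all patches to be different.

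Condition on the suffixes of all $2w$ examples, and put $n=w2^{-r}$. With probability $1-o(1)$, each suffix occurs between $n/2$ and $2n$ times in every window, and hence at most $4n$ times in the stream. Assume that this is so.

Fix two patches and a suffix, and let $v$ and $v'$ be the corresponding bottom nodes. An example with this suffix is marked and lies in $v$ with probability $2^{r-h-m}/n_0=1/n$. The same holds for $v'$.

At least $9/32$ of the probability of each node lies outside the other. If the prefixes differ, the nodes are disjoint. Otherwise the digit vectors differ, and the bound follows from Equation 5.

Consider the event that the stream has exactly two marked examples in $v\cup v'$, placed as follows:

- one lies in $v\setminus v'$, belongs to the window of the first patch, and has vote $1$;
- the other lies in $v'\setminus v$, belongs to the window of the second patch, and has vote $-1$.

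Its probability is at least

$$\frac n2\Big(\frac n2-1\Big)\Big(\frac9{64n}\Big)^2\Big(1-\frac2n\Big)^{4n}\ge\delta_0,$$

for an absolute constant $\delta_0>0$. When it occurs, the two patches have different tests at this suffix.

Different suffixes involve disjoint sets of examples, so these events are conditionally independent. All $2^r$ of them fail with probability at most $(1-\delta_0)^{2^r}\le w^{-5}$, if $C_2$ is large enough. There are at most $(KL)^2\le w^3$ pairs of patches. A union bound over these pairs and the failure of the sampling event proves the claim.

*Counting writes.* A write changes only the subtrees rooted at one record and at its ancestors. After the write, these subtrees have distinct heights, so at most one has height $r+1$. Each write thus produces at most one tree of that height that has not appeared before. The total number of writes is at least

$$|\mathcal U|L2^{-r}=\Omega\Big(\frac{Kw}{B\log w}\Big)=\Omega\Big(\frac{w^{1+\kappa}}{B^3\log w}\Big).$$

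Dividing by $2w$ and using $B^4\le w^\eta$ gives the theorem. ∎

Theorem 4 can be compared with the following result of Bressan et al. (2023). For binary attributes and any depth limit, their algorithm maintains an explicit tree in amortized time $O(d\log^2w/\tau)$ per insertion or deletion. Every split has Gini gain within $\tau$ of the best, every leaf above the depth limit has Gini index below $\tau$, and every label is a majority label. (This is their guarantee with size threshold 1 and both tolerances equal to $\tau$.)

Such a tree is $\tau$-greedy. For $\tau=w^{-\kappa}$, their time on our streams is $O(w^{\kappa+\eta}\log^2w)$, so their exponent of $1/\tau$ is optimal among explicit learners. Taking $\kappa=1/2$ and $\tau=0$ also shows that explicit maintenance of the exact batch tree needs $w^{1/2-\eta}$ writes per example.

## 6. Related Work

### 6.1 Maintaining Decision Trees

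ITI (Utgoff, 1994) and BOAT (Gehrke et al., 1999) keep the batch tree by restructuring or regrowing it as data changes. DEMON (Ganti et al., 2000) updates models one block of data at a time. CVFDT was designed to respond at a finer grain than block methods, and more cheaply than exact ones. Theorem 3 and Proposition 1 show that, in the worst case and with RAM proportional to the sufficient statistics, a finer grain cannot improve the exponent of the cost of fidelity.

The closest earlier work is that of Bressan et al. (2023), which Bressan and Sozio (2023) extend to worst-case update time and to other gain functions. The first of these papers proves lower bounds of $\Omega(d)$ on update time and $\tilde\Omega(wd)$ on total space. Neither grows as the tolerance shrinks, and the space bound uses arbitrary deletions. To our knowledge, ours are the first lower bounds on the cost of maintaining a near-greedy tree that grow with $1/\tau$. They need only independent examples, one shift, and deletion in order of arrival. Proposition 1 is included for comparison. It combines the observation of Bressan et al. that gains move slowly with level-by-level counting, as in RainForest (Gehrke et al., 2000).

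Ta and Vu (2026) give nearly tight space bounds for approximating one numeric split in one pass. Their bounds depend on the tolerance, but do not concern the repeated updating of a tree.

### 6.2 Solution Paths and Lower Bound Methods

The square-root law in Lemma 1 is classical in convex approximation (Dudley, 1974). It appears in machine learning as the complexity of approximate regularization paths (Giesen et al., 2012; Mairal and Yu, 2012), and the case $h=1$ of Theorems 1 and 2 is of this kind. What is new here is the compounding of that law through a sequence of greedy choices, and the clock that attains it.

The nested products in Equation 8, in which each variable becomes useful only after its predecessors are found, are staircase functions in the sense of Abbe et al. (2021). The proof of Theorem 3 cuts a computation into stretches and takes a union bound over their initial states. This method is due to Borodin and Cook (1982). Klauck et al. (2007) develop its connection with direct product theorems.

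## 7. Future Work

Our bounds are asymptotic and their constants are small, so they do not predict running times at tolerances such as $0.05$. It would be useful to find a property of real streams that excludes clocks and permits a disagreement bound for CVFDT itself. Independence of the attributes is a natural candidate, since our construction relies on correlations within blocks.

Three gaps remain in the worst case. First, for $\tau<w^{-1/2}$ our lower bounds stop growing, because sampling noise obscures the finest digits. The cost of exact maintenance may be as high as $w^{1-o(1)}$ per example. Second, we do not know whether the term $w/S$ in Theorem 3 is attainable for intermediate amounts of RAM. Third, neither cost bound covers a learner that has both a large writable memory and an implicit representation of its tree.

## 8. Conclusion

We showed that a single concept shift can move a near-greedy tree of depth $h$ through $\tau^{-(1-2^{-h})}$ substantially different states, and that this is the most that can be forced, up to factors $2^{O(h)}$. For polynomially small tolerances down to $w^{-1/2}$, each of these changes can be nearly as expensive as retraining. A learner with a read-only window and RAM proportional to its sufficient statistics pays in reads, and a learner that stores its tree explicitly pays in writes. In these models, CVFDT's cost per example cannot be combined with a general guarantee of agreement with the batch tree of the window.
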